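\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{notation}{Notation}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Dim}{Dim}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mh}{\mathrm{MH}}
\newcommand{\strong}{\mathrm{str}}
\newcommand{\dimFS}[1]{\dim_{\textup{FS}}^{#1}}
\newcommand{\DimFS}[1]{\Dim_{\textup{FS}}^{#1}}

\title{The State Cost of Turning Multihead Compressors into Gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

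\maketitle

\begin{abstract}
    This paper determines how many states a multihead finite-state gambler needs, in the worst case, to match an information-lossless $h$-head finite-state compressor with oblivious heads. Lutz (2025) proved that these two kinds of machine achieve the same rates when their size is unrestricted. Fix $g\geq h\geq 2$, and let $p=\lfloor(g-1)/(h-1)\rfloor$. Our main theorem states that every such compressor is matched to within $\varepsilon$, on all sequences, by a $g$-head gambler with $2^{O(\varepsilon^{-1/p}(\log(1/\varepsilon))^{1-1/p})}$ states. It also gives a compressor, independent of $\varepsilon$, for which this bound is optimal up to the constant in the exponent, even if the gambler moves its heads adaptively. In particular, keeping the number of heads unchanged costs $2^{\Theta(1/\varepsilon)}$ states. For strong dimension and oblivious gamblers, one compressor and one binary sequence witness the lower bound for all $g$ and all small $\varepsilon$.
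\end{abstract}

\section{Introduction}

    We prove a tight tradeoff among heads, states, and accuracy for the conversion of multihead finite-state compressors into multihead finite-state gamblers.

    Finite-state dimension was defined through gambling by Dai, Lathrop, J.~Lutz, and Mayordomo~\cite{FSD}, who showed that it is also the optimal ratio of information-lossless finite-state compression. Athreya, Hitchcock, J.~Lutz, and Mayordomo~\cite{AHLM} did the same for strong dimension. Huang, Li, J.~Lutz, and N.~Lutz~\cite{MFSD} gave the gambler \emph{trailing heads}, which reread the sequence on an oblivious (data-independent) schedule. N.~Lutz~\cite{MFSC} then defined the corresponding compressors and proved that, for every $h$ and every sequence, $h$-head compression and $h$-head gambling have the same optimal rate.

    That theorem equates two infima, and its proof converts each kind of machine into the other with an arbitrarily small loss $\varepsilon$. The converted machines are large: Construction~4.1 and Lemma~4.6 of~\cite{MFSC} turn a fixed compressor into a gambler with $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ states. There are two reasons to suspect that this growth is an artifact. With one head, a compressor can be turned into a gambler without adding any states (Remark~\ref{rem:onehead}). With any number of heads, arithmetic coding turns a gambler with positive bets into a compressor with polynomially many states in $1/\varepsilon$ (Section~\ref{sec:g2c}).

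    We show that exponential growth is nevertheless unavoidable, and we determine how much of it extra heads can remove. Let $\Delta_C(g,N)$ be the amount by which a $g$-head, $N$-state gambler must fall short of the compressor $C$ on a worst-case sequence. For $g\geq h\geq2$, our main theorem states that every information-lossless $h$-head compressor satisfies
    \[\Delta_C(g,N)\leq O\!\left(\frac{(\log\log N)^{p-1}}{(\log N)^{p}}\right),\qquad\text{where }p=\left\lfloor\frac{g-1}{h-1}\right\rfloor,\]
    and that some such compressor, depending on $g$ and $h$ but not on $N$, satisfies a matching lower bound. The theorem holds over every non-unary finite alphabet, for both dimension and strong dimension, and the lower bound applies even to gamblers with adaptive heads. Thus the construction of~\cite{MFSC} can be improved by a factor of order $\log(1/\varepsilon)$ in the exponent and, in general, by no more. The order of the exponent does not change until the number of trailing heads is doubled, and no fixed number of heads brings the worst-case cost down to a polynomial.

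    The hard sequences in the main theorem depend on $N$. For strong dimension and oblivious gamblers, we also give one compressor and one sequence that work for all $g$ and all large $N$. On this sequence the compressor is exactly optimal, while every oblivious gambler, with any number of heads, is strictly suboptimal.

    The upper bound is proved in Section~\ref{sec:c2g}. As in~\cite{MFSC}, the gambler's trailing heads run ahead of the compressor's. We divide them into $p$ teams with rapidly increasing leads, and each team except the nearest records only rounded matrix summaries of what it reads. The lower bound occupies Sections~\ref{sec:hard} and~\ref{sec:lower}. It exploits the fact that a compressor can omit a bit and check it much later, whereas a gambler must bet on it at once. Our sequences announce the outcomes of comparisons between numbers that have not yet been read. To bet well, a gambler must fetch the leading digits of one of those numbers in time, but not so early that its memory overflows. We show that a one-way head can typically do this for only one length of comparison. The compressor uses a trailing head to predict where the comparisons begin, so a single compressor handles all lengths with only logarithmic waste.

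    Several ingredients come from earlier work. The matrices in Section~\ref{sec:c2g} are the Kraft matrices of Merhav~\cite{Merhav}, who used them to sharpen the Kraft inequality of Ziv and Lempel~\cite{ZL78}, including for encoders with side information. Our hierarchy of summaries is a form of multilevel checkpointing~\cite{BMR97,Griewank}, and exponents of the form $1/p$ are familiar from multipass streaming~\cite{MP80}. Look-ahead on side information appears in conditional finite-state dimension~\cite{NPS,Shen}, and Permuter, Kim, and Weissman~\cite{PKW} compare causal and noncausal side information for gamblers with unrestricted memory. The closest lower bounds are the separations in~\cite{MFSD} and those of Cruz, Glashausser, Li, and N.~Lutz~\cite{AMFSG} and Cruz, Glashausser, and N.~Lutz~\cite{OneAdaptive} for adaptive heads. We borrow from them the use of incompressibility and, from~\cite{AMFSG}, the device of changing modes at exponentially sparse positions. Those separations keep the gambler's heads away from a relevant region, and they hold for any number of states. Here the gambler has enough heads to approach the compressor's rate, and the question is how quickly it can do so. Our counting of the tasks that one-way heads can perform is in the spirit of Yao and Rivest~\cite{YR78}.

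\section{Multihead Compressors, Gamblers, and Redundancy}\label{sec:defs}

    \begin{notation}
        We fix a finite alphabet $\Sigma\supseteq\{0,1\}$ and write $S[a:b]=S[a]\cdots S[b-1]$. Logarithms are to base 2, and intervals of indices contain only integers. Implicit constants may depend on $\Sigma$, on the numbers of heads, and on the machine being converted.
    \end{notation}

    \begin{definition}[\cite{MFSD,MFSC}]
        An \emph{oblivious $h$-head automaton} has a finite state space $T\times Q$, an initial state $(t_0,q_0)$, transition functions $\delta_T:T\to T$ and $\delta_Q:Q\times\Sigma^{h-1}\times\Sigma\to Q$, and a movement function $\mu:T\to\{0,1\}^{h-1}$. At step $n$ on input $S$, the leading head is at position $n$, and the trailing heads are at positions $\pi(n)=(\pi_1(n),\ldots,\pi_{h-1}(n))$, where they read
        \[u_n=(S[\pi_1(n)],\ldots,S[\pi_{h-1}(n)]).\]
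        Here $\pi(0)=(0,\ldots,0)$ and
        \[\pi(n+1)=\pi(n)+\mu(t_n),\qquad t_{n+1}=\delta_T(t_n),\qquad q_{n+1}=\delta_Q(q_n,u_n,S[n]).\]
        The \emph{number of states} is $|T||Q|$.
        \begin{itemize}
            \item An \emph{$h$-head finite-state compressor ($h$-FSC)} $C$ is such an automaton with an output function $\nu:Q\times\Sigma\to\{0,1\}^*$. Its output $C(w)$ is the concatenation of the strings $\nu(q_n,w[n])$ for $n<|w|$. It is \emph{information-lossless} if $w\mapsto(C(w),t_{|w|},q_{|w|})$ is injective on $\Sigma^*$.
            \item An \emph{$h$-head finite-state gambler ($h$-FSG)} $G$ is such an automaton with a rational probability distribution $\beta(q)$ on $\Sigma$, its \emph{bet}, for each $q\in Q$. Its \emph{loss} on $w$ is
            \[L_G(w)=-\sum_{n<|w|}\log\beta(q_n)(w[n])\in[0,\infty].\]
        \end{itemize}
    \end{definition}

    Each trailing head has a \emph{speed} $\alpha_i\in[0,1]$ with $|\pi_i(n)-\alpha_in|\leq|T|$ for all $n$~\cite[Observation~3.2]{MFSD}.

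    An \emph{adaptive $h$-FSG}~\cite{AMFSG} instead has a single finite state space $Q$ and a transition function $Q\times\Sigma^h\to Q\times\{0,1\}^{h-1}$ that also selects which trailing heads advance. Its bets and loss are defined in the same way. Every $h$-FSG is an adaptive $h$-FSG with the same number of states. Gamblers are oblivious unless we call them adaptive.

    \begin{definition}
        For a compressor $C$, a possibly adaptive gambler $G$, and $S\in\Sigma^\omega$, let
        \[\rho_C(S)=\liminf_{n\to\infty}\frac{|C(S[0:n])|}{n\log|\Sigma|}\qquad\text{and}\qquad\dim_G(S)=\liminf_{n\to\infty}\frac{L_G(S[0:n])}{n\log|\Sigma|}.\]
        Let $R_C(S)$ and $\Dim_G(S)$ be the corresponding limits superior.
    \end{definition}

    With unit initial capital, the $s$-gale of $G$ is $w\mapsto|\Sigma|^{s|w|}2^{-L_G(w)}$. The $h$-head predimension and strong predimension of~\cite{MFSD} are therefore
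    \[\dimFS{(h)}(S)=\inf_G\dim_G(S)\qquad\text{and}\qquad\DimFS{(h)}(S)=\inf_G\Dim_G(S),\]
    where $G$ ranges over $h$-FSGs. Their infima over $h$ are $\dimFS{\mh}(S)$ and $\DimFS{\mh}(S)$. Theorem~6.1 of~\cite{MFSC} says that the two predimensions equal $\inf_C\rho_C(S)$ and $\inf_CR_C(S)$, where $C$ ranges over information-lossless $h$-FSCs.

    \begin{definition}
        The \emph{redundancy} and \emph{strong redundancy} of $g$ heads and $N$ states against a compressor $C$ are
        \[\Delta_C(g,N)=\inf_G\sup_{S\in\Sigma^\omega}\big(\dim_G(S)-\rho_C(S)\big)\quad\text{and}\quad\Delta^{\strong}_C(g,N)=\inf_G\sup_{S\in\Sigma^\omega}\big(\Dim_G(S)-R_C(S)\big),\]
        where $G$ ranges over $g$-FSGs with at most $N$ states. For $p\in\Z^+$, we write
        \[\varphi_p(N)=\frac{(\log\log N)^{p-1}}{(\log N)^p}.\]
    \end{definition}

\section{From Compressor to Gambler}\label{sec:c2g}

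    Fix an information-lossless $h$-FSC $C$, and let $M=\max_{q,\sigma}|\nu(q,\sigma)|$. As in~\cite{MFSC}, we may assume that all speeds are less than 1. Indeed, a head of speed 1 stays within $|T|$ positions of the leading head, so it can be parked and replaced by a buffer. This preserves the outputs, and it preserves losslessness because the new state includes the old one.

    For $u\in\Sigma^{h-1}$, define the $Q\times Q$ \emph{Kraft matrix} (cf.~\cite{Merhav})
    \[A_u(q,q')=\sum_{\sigma\,:\,\delta_Q(q,u,\sigma)=q'}2^{-|\nu(q,\sigma)|}.\]
    Given an input $S$, let $q_n$ and $u_n$ refer to the run of $C$ on $S$, and let $A[a:b]=A_{u_a}\cdots A_{u_{b-1}}$. The following is the counting argument of~\cite{ZL78}, as used in~\cite[Lemma~4.5]{MFSC}.

    \begin{lemma}\label{lem:kraft}
        For each $L\in\Z^+$, all sufficiently large $a$, and all $q'\in Q$,
        \[A[a:a+L](q_a,q')\leq LM+1.\]
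    \end{lemma}
    \begin{proof}
        For large $a$ we have $\pi_i(a+L)<a$ for all $i$. The trailing heads then read $u_a,\ldots,u_{a+L-1}$ in the last $L$ steps on every input $S[0:a]x$ with $x\in\Sigma^L$. The entry in question is thus $\sum_x2^{-|z_x|}$, where $x$ ranges over the continuations that end in $q'$, and $z_x$ is the output produced while $x$ is read. By losslessness, the strings $z_x$ are distinct. Each of the lengths $0,\ldots,LM$ therefore contributes at most 1.
    \end{proof}

    \begin{remark}\label{rem:onehead}
        When $h=1$ there is only one Kraft matrix $A$. After unreachable states are deleted, the same count shows that its spectral radius is at most 1; this is~\cite[Theorem~1]{Merhav}. For rational $\theta>1$, the vector $v=(I-A/\theta)^{-1}\mathbf{1}$ is positive and rational, and $Av\leq\theta v$. Betting on $\sigma$ in proportion to $2^{-|\nu(q,\sigma)|}v(\delta_Q(q,\sigma))$ gives a loss that telescopes to at most $|C(w)|+|w|\log\theta+O(1)$. Hence $\Delta_C(1,|Q|)\leq0$. With trailing heads, the appropriate vector $v$ depends on what those heads will read in the future.
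    \end{remark}

    \begin{construction}\label{const:gambler}
        Let $h\geq2$. Given integers $p\geq1$ and $s\geq2$, let
        \[b=\lceil s/\log s\rceil,\qquad k_j=sb^{j-1}\quad(1\leq j\leq p),\qquad k=k_p.\]
        A \emph{level-$j$ block} is an interval of $k_j$ steps that starts at a multiple of $k_j$. We define a gambler $G_{p,s}$ with $p(h-1)$ trailing heads.

        \paragraph{Head movements.}
        The trailing heads form $p$ teams of size $h-1$. At step $n$, head $i$ of team $j$ is at position
        \[\min\{n,\pi_i(n+k_j)\}.\]
        This position starts at 0 and has increments in $\{0,1\}$. Since all speeds are less than 1, there is $n_j=O(k_j)$ such that team $j$ reads $u_{n+k_j}$ at every step $n\geq n_j$. Let $n_*=O(k)$ be a multiple of $k$ that exceeds every $n_j+3k$. The movements are implemented by a copy of $T$ and a counter that stops at $n_*$.

        \paragraph{State transitions.}
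        The gambler keeps $\min\{n,n_*\}$, $n\bmod k$, and the following records.
        \begin{enumerate}
            \item The last $2k_1$ vectors read by team 1.
            \item The first $n_1+k_1$ input symbols, the current state $q_n$ of $C$, and the state of $C$ at the start of the current level-$p$ block. The state $q_n$ is updated from the stored prefix while $n<n_1+k_1$, and from the first record afterward.
            \item For each $j\geq2$, approximations to the products of Kraft matrices over the last $2b$ level-$(j-1)$ blocks that team $j$ has finished reading, and a running product for the block it is now reading. After each multiplication by a matrix $A_u$, every entry of the running product is truncated to $2\lceil\log k\rceil+2$ significant binary digits.
        \end{enumerate}
        Before each step $n\geq n_*$, team $j$ has read the vectors of the whole level-$j$ block containing $n$, and fewer than $k_j$ later ones. Its record therefore covers that block.

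        \paragraph{Betting function.}
        Bets are uniform before step $n_*$. Let $n\geq n_*$ lie in the level-$p$ block $[a,a+k)$. The interval $[n+1,a+k)$ consists of the rest of the level-1 block containing $n$, followed, for $j=2,\ldots,p$, by the remaining level-$(j-1)$ blocks in the level-$j$ block containing $n$. Multiplying the corresponding matrices from the records gives an approximation $\tilde A[n+1:a+k]$. The record of team $p$ likewise gives an approximation $\tilde A[a:a+k]$. Define a vector $\tilde y$ by
        \[\tilde y(q')=\begin{cases}1/\tilde A[a:a+k](q_a,q')&\text{if this entry is positive}\\0&\text{otherwise,}\end{cases}\]
        and let $\tilde v_{n+1}=\tilde A[n+1:a+k]\,\tilde y$. The gambler bets on each $\sigma\in\Sigma$ in proportion to the rational number
        \[2^{-|\nu(q_n,\sigma)|}\,\tilde v_{n+1}\big(\delta_Q(q_n,u_n,\sigma)\big).\]
        In any state where all these numbers vanish, it bets uniformly.
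    \end{construction}

    \begin{lemma}\label{lem:upper}
        For fixed $C$ and $p$, the gambler $G=G_{p,s}$ has $2^{O(s)}$ states, and for all $S\in\Sigma^\omega$,
        \[\limsup_{n\to\infty}\frac{L_G(S[0:n])-|C(S[0:n])|}{n}\leq\frac{2+\log|Q|}{k}\leq(2+\log|Q|)\frac{(\log s)^{p-1}}{s^p}.\]
    \end{lemma}
    \begin{proof}
        A truncation multiplies an entry by a factor in $[1-1/(2k^2),1]$. All matrices are nonnegative, and each approximate product involves at most $k$ rounds of truncation. Hence
        \begin{equation}\label{eq:rounding}
            \zeta A\leq\tilde A\leq A\quad\text{entrywise},\qquad\text{where }\zeta=1-\frac1{2k},
        \end{equation}
        for each product $A$ and its approximation $\tilde A$. In particular, nonzero stored entries lie in $[2^{-kM-1},|\Sigma|^k]$, so each takes $O(\log k)=O(\log s)$ bits in floating-point form. The third record thus takes $O(b\log s)=O(s)$ bits, and the other records and counters also take $O(s)$ bits.

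        Fix a level-$p$ block $[a,a+k)$ with $a\geq n_*$. Define $y$ as we defined $\tilde y$, but from the exact product, and let $v_n=A[n:a+k]\,y$ for $a\leq n\leq a+k$. The actual run of $C$ contributes a positive term to $A[a:a+k](q_a,q_{a+k})$ and to each $v_n(q_n)$. Also,
        \[\sum_{\sigma\in\Sigma}2^{-|\nu(q_n,\sigma)|}v_{n+1}\big(\delta_Q(q_n,u_n,\sigma)\big)=v_n(q_n).\]
        By~\eqref{eq:rounding}, $\zeta v_{n+1}\leq\tilde v_{n+1}\leq v_{n+1}/\zeta$, so the bet on $S[n]$ is at least
        \[\zeta^2\,2^{-|\nu(q_n,S[n])|}\,\frac{v_{n+1}(q_{n+1})}{v_n(q_n)}.\]
        Multiply these bounds over the block. Since $\zeta^{2k}\geq1/4$, $v_a(q_a)\leq|Q|$, and $v_{a+k}=y$, the loss on the block exceeds the length of $C$'s output on the block by at most
        \begin{equation}\label{eq:block}
            2+\log|Q|+\log A[a:a+k](q_a,q_{a+k}).
        \end{equation}

        Now fix $m\in\Z^+$, and sum~\eqref{eq:block} over $m$ consecutive blocks starting at a large $a$. By nonnegativity and Lemma~\ref{lem:kraft}, the product of the $m$ matrix entries that occur is at most
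        \[A[a:a+mk](q_a,q_{a+mk})\leq mkM+1.\]
        Rounding $n$ up to the end of such a group of blocks does not decrease the loss, and it adds at most $mkM$ output bits. The limit superior in the statement is therefore at most
        \[\frac{2+\log|Q|}{k}+\frac{\log(mkM+1)}{mk}.\]
        Letting $m$ tend to infinity completes the proof.
    \end{proof}

\section{From Gambler to Compressor}\label{sec:g2c}

    For comparison, we record that the opposite conversion is cheap. This is an application of standard finite-precision arithmetic coding~\cite{WNC87}, and it is not used later.

    \begin{lemma}
        Fix an $h$-FSG $G$ whose bets are all positive. For each $k\in\Z^+$, there is an information-lossless $h$-FSC $C_k$ with $O(k^3)$ states such that $|C_k(w)|\leq L_G(w)+O(1+|w|/k)$ for all $w\in\Sigma^*$.
    \end{lemma}
    \begin{proof}
        Let $K=O(k)$ be a power of two with $K\beta(q)(\sigma)\geq2k$ for all $q$ and $\sigma$. The compressor simulates $G$ and maintains a half-open interval $I$, initially $[0,1)$, made of $U\in[K,2K)$ dyadic \emph{units} of equal length. Its output so far is the binary address of the smallest dyadic interval $J\supseteq I$.

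        In each step, it allots disjoint runs of $\lfloor U\beta(q)(\sigma)\rfloor$ units to the symbols $\sigma$ and replaces $I$ by the run of the symbol read. If now $|I|<2^{-k}|J|$, it cuts $I$ at the midpoint of $J$ and keeps the longer piece, after which $|I|>|J|/2$. It then halves the units until there are at least $K$ of them. Besides the state of $G$, it stores only $I$ and the unit length, both relative to $J$. Since $I$ contains the midpoint of $J$ and $|I|\geq2^{-k}|J|$, there are $O(kK^2)$ possibilities.

        The output and state determine $I$. The intervals of the one-symbol extensions of a string are disjoint proper subintervals of its own, so $I$ determines the input. Each step multiplies $|I|$ by at least $(1-1/(2k))\beta(q)(\sigma)$, and each cut by at least $1/2$. Cuts are $\Omega(k)$ steps apart because $J$ never grows. The bound follows from $|C_k(w)|=-\log|J|\leq-\log|I|$.
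    \end{proof}

\section{A Compressor That Is Hard to Match}\label{sec:hard}

    Fix $h\geq2$ and a number $e\in\Z^+$ of \emph{tracks}, and let $r=h-1$. A \emph{command} gives each track a \emph{fill bit} and a \emph{mode} in $\{\mathrm{idle},\mathrm{free},1,\ldots,r\}$. We encode commands as nonzero binary strings of a fixed length.

    We divide sequences into \emph{cells} of a constant length $W$, so cell $t$ is $S[Wt:W(t+1)]$. It consists of a field $z_t$ that can hold a command, followed by three bits $m_t,c_t,x_t$, in this order, for each track. We omit the track from the notation, since no formula relates different tracks. \emph{Generation $a$} consists of the cells in $[2^a,2^{a+1})$.

    \begin{definition}\label{def:legal}
        A binary sequence is \emph{legal} if cell 0 is zero apart from its $x$-bits, and the following hold for all $t\geq1$ and all tracks.
        \begin{enumerate}
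            \item[(L1)] If $t$ is a power of two, then $z_t$ is a command, which governs the generation starting at $t$. Otherwise $z_t$ is zero.
            \item[(L2)] We have $m_t=1$ if and only if $t$ is a power of two, or the fill bit is 1, or $t$ is even and $m_{t/2}=1$. In this case $t$ is \emph{marked}. A \emph{block} is a marked cell together with all cells before the next marked cell.
            \item[(L3)] In idle mode, $c_t=0$. In free mode, $c_t$ is arbitrary. In mode $i\in\{1,\ldots,r\}$, we have $c_t=0$ unless $t$ is marked. If $t$ is marked, let $\tau_0<\tau_1<\cdots$ be the multiples of $2^i$ in its block, and let
            \[X_t=\sum_d2^dx_{\tau_d}\qquad\text{and}\qquad Y_t=\sum_d2^dx_{\tau_d/2^i}.\]
            Then $c_t$ is called a \emph{claim}, and $c_t=1$ if and only if $X_t<Y_t$.
        \end{enumerate}
    \end{definition}

    A claim thus appears at the start of its block, while the most significant digits of the comparison belong to the end of the block.

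    \begin{construction}\label{const:hard}
        We define an $h$-FSC $C_{h,e}$ as follows.

        \paragraph{Head movements.}
        At step $n$, trailing head $i$ is at position $\min\{n,\lfloor n/2^i\rfloor+W\}$. The compressor remembers the symbols at the last $3W$ positions visited by each trailing head. For $t\geq1$, head $i$ has read all of cell $\lfloor t/2^i\rfloor$ by step $Wt$, and it does not pass position $W\lfloor t/2^i\rfloor+2W$ while the leading head is in cell $t$. Hence cell $\lfloor t/2^i\rfloor$ is in memory when the leading head reaches the last symbol of cell $t$. Its location in memory is determined by $n\bmod 2^rW$ and a bounded initial counter, both of which are stored.

        \paragraph{State transitions.}
        The compressor also stores the current command and the part of the current cell read so far. For each track in a mode $i\in\{1,\ldots,r\}$, it stores the \emph{pending} claim of the current block and a comparison bit. This bit is 0 at the start of a block. At each multiple $\tau$ of $2^i$ with $x_\tau\neq x_{\tau/2^i}$, it is set to $x_{\tau/2^i}$. At the end of the block, it therefore equals the value that (L3) requires of the claim.

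        On completing cell $t$, the compressor checks all conditions of Definition~\ref{def:legal} for that cell, except the correctness of its new claims. This is possible because $t\geq2$ is a power of two exactly when $t$ is even and $z_{t/2}$ is nonzero. On each track where $t$ starts a block, it also checks the previous block's pending claim, if any, against that block's comparison bit. If all checks succeed, it \emph{accepts} the cell and updates its records. Otherwise it enters a permanent error mode, in which it retains the offending cell and the claims that were pending before that cell.

        \paragraph{Output function.}
        On accepting cell $t$, the compressor outputs $z_t$ if $t$ is a power of two, then $c_t$ for each track in free mode, and then $x_t$ for each track. On entering error mode, it outputs 1. For each later symbol $\sigma$, it outputs a fixed-length binary code for $\sigma$ followed by 0. All other outputs are empty.
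    \end{construction}

    \begin{lemma}\label{lem:lossless}
        The compressor $C_{h,e}$ is information-lossless.
    \end{lemma}
    \begin{proof}
        The final state shows whether an error occurred. If so, we remove codewords from the right end of the output as long as the last bit is 0, and then remove the final 1. This recovers all symbols after the offending cell. The offending cell, or the incomplete last cell if there was no error, is in the state.

        What remains is the output on the accepted cells. We parse it from the left, since each cell contributes a nonempty string whose length is determined by its index and its command. This recovers the number of accepted cells, the commands, the $x$-bits, and the $c$-bits in free mode. Rule (L2) gives the marks, and (L3) gives all other $c$-bits except the pending claims, which are in the state.
    \end{proof}

    We next define random legal sequences that $C_{h,e}$ compresses almost optimally.

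    \begin{definition}\label{def:schedule}
        A \emph{plan} gives each track a pair $(i,k)$, where $1\leq i\leq r$ and $k\geq2^r$ is a power of two. A \emph{schedule} consists of a \emph{background mode}, either idle or free, and \emph{test generations} $a_1<a_2<\cdots$, each with a plan. With $a_0=0$, we require
        \begin{equation}\label{eq:gaps}
            a_n-a_{n-1}>n+\log k
        \end{equation}
        for every pair $(i,k)$ in the plan of $a_n$.

        A schedule determines the commands as follows. A track that has the pair $(i,k)$ in the plan of $a_n$ has mode $i$ in generation $a_n$ and fill bit 1 in generation $a_n-\log k$. All other modes are the background mode, and all other fill bits are 0. The \emph{random sequence of the schedule} is the legal sequence with these commands in which the $x$-bits and the $c$-bits in free mode are independent fair bits.
    \end{definition}

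    Let $S$ be this random sequence, and consider a track with the pair $(i,k)$ in a test generation $a$. All cells of generation $a-\log k$ are marked, and the spacing of the marks doubles in each of the next $\log k$ generations. The marked cells of generation $a$ are therefore the multiples of $k$. For such a cell $t$, the number $Y_t$ is determined by generation $a-i$, which is not a test generation, by~\eqref{eq:gaps}. The number $X_t$ is uniform on $[0,2^{k/2^i})$ and independent of all symbols preceding $c_t$. Given those symbols, the probability that $c_t=1$ is thus
    \[\theta_t=Y_t/2^{k/2^i}.\]

    The \emph{error} of a gambler $G$ on this claim is the absolute difference between $\theta_t$ and its bet on $c_t=1$. Let $E_G(n)$ be the sum of its squared errors on the claims in $S[0:n]$. Let $F(n)$ be the number of fair bits, in the sense of Definition~\ref{def:schedule}, in the complete cells of $S[0:n]$.

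    \begin{lemma}\label{lem:hellinger}
        The random sequence $S$ of any schedule satisfies $|C_{h,e}(S[0:n])|=F(n)+O(\log n)$. Almost surely, every adaptive gambler $G$ satisfies
        \[L_G(S[0:n])\geq F(n)+E_G(n)-O(1),\]
        where the last constant may depend on $G$ and $S$.
    \end{lemma}
    \begin{proof}
        The compressor accepts every cell, so it outputs only the fair bits and $O(\log n)$ commands.

        For the second statement we use the standard Hellinger supermartingale (cf.~\cite{Vovk}). There are only countably many gamblers, so we may fix $G$. Let $P_n$ be the conditional distribution of $S[n]$ given $S[0:n]$, let $\beta_n$ be the bet at step $n$, and let $\eta_n$ be their total variation distance. Let $B_n=\sum_\sigma\sqrt{P_n(\sigma)\beta_n(\sigma)}$. By the Cauchy--Schwarz inequality,
        \[2\eta_n=\sum_\sigma\Big|\sqrt{P_n(\sigma)}-\sqrt{\beta_n(\sigma)}\Big|\Big(\sqrt{P_n(\sigma)}+\sqrt{\beta_n(\sigma)}\Big)\leq2\sqrt{1-B_n^2},\]
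        so $B_n\leq\sqrt{1-\eta_n^2}\leq2^{-\eta_n^2/2}$. It follows that
        \[Z_n=\prod_{j<n}2^{\eta_j^2/2}\sqrt{\frac{\beta_j(S[j])}{P_j(S[j])}}\]
        is a nonnegative supermartingale, and hence is almost surely bounded. Taking logarithms gives
        \[L_G(S[0:n])\geq-\log\prod_{j<n}P_j(S[j])+\sum_{j<n}\eta_j^2-O(1).\]
        The product is the probability of the prefix $S[0:n]$, which is at most $2^{-F(n)}$. The sum is at least $E_G(n)$.
    \end{proof}

\section{Lower Bound on Betting Errors}\label{sec:lower}

    Keep $h$, $r$, $e$, and $W$ as in Section~\ref{sec:hard}. Fix $g\geq h$, and let
    \[p=\lfloor(g-1)/r\rfloor,\qquad e_0=r(p+1),\qquad\chi=2g(2^r+2)+1,\]
    noting that $e_0>g-1$. Fix a power of two $\kappa\geq32e_0\chi$.

    Given $N$, let $s$ be the least power of two with $s\geq\log N$. We define $p+1$ scales, indexed by $0\leq j\leq p$. The \emph{key lengths} are $\ell_0=\ell_p=\kappa$ and, for $0<j<p$, the largest power of two $\ell_j\leq(\log s)/4$. The \emph{block lengths} $k_j$ and \emph{window lengths} $D_j$ are given by
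    \[k_0=2^r\kappa,\qquad D_j=\frac{\kappa sk_j}{\ell_j},\qquad k_{j+1}=\kappa D_j.\]
    Informally, the blocks in one window call for $\kappa s$ key bits, many more than the gambler can remember, and a block at the next scale is much longer than this window.

    All these numbers are powers of two, and $k_j=\Theta(s^j/(\log s)^{j-1})$ for $1\leq j\leq p$. There is a threshold $N_0$, depending only on $g$, $h$, and $e$, such that for all $N\geq N_0$ and all $j$,
    \begin{equation}\label{eq:params}
        \kappa\leq\ell_j,\qquad2^r\ell_j\leq\min\{k_j,D_0\},\qquad k_j\leq D_j,\qquad g\lceil\log(WD_j+1)\rceil\leq s.
    \end{equation}
    Moreover,
    \begin{equation}\label{eq:rate}
        4^{-\ell_j}/k_j=\Omega(\varphi_p(N))\qquad\text{for all }0\leq j\leq p.
    \end{equation}
    For $j=0$ the left side is constant, and for $j=p$ it is $\Theta(1/k_p)=\Theta(\varphi_p(N))$. For $0<j<p$, the bound follows from $4^{-\ell_j}\geq s^{-1/2}$ and $k_p/k_j=\Omega(s/\log s)$. For the rest of this section we fix $N\geq N_0$.

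    \begin{definition}
        Consider a generation starting at a cell $H\geq2D_p$. A \emph{type} is one of the $e_0$ pairs $(i,j)$ with $1\leq i\leq r$ and $0\leq j\leq p$. There is one \emph{test} of type $(i,j)$ at each multiple $t$ of $k_j$ in $[H,3H/2)$, so there are
        \[K_j=\frac{H}{2k_j}\]
        tests of this type. The test at $t$ \emph{covers} the cells $[t,t+k_j)$, and its \emph{key cells} are
        \[\left[\frac{t+k_j}{2^i}-\ell_j,\ \frac{t+k_j}{2^i}\right).\]
        In a run of a gambler, a trailing head \emph{serves} this test if it is in one of the key cells at some step when the leading head is in one of the cells $[t-D_j,t]$. A test that no head serves is \emph{unserved}. The type $(i,j)$ is \emph{neglected} in this generation if at least $K_j/(2e_0)$ of its tests are unserved.
    \end{definition}

    These notions depend only on the movements of the heads. To prove Lemma~\ref{lem:errors}, we show that some type is always neglected, and then that few unserved tests can receive accurate bets.

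    \begin{lemma}\label{lem:neglect}
        For all sufficiently large $H$, in every run of every adaptive $g$-FSG, some type is neglected in the generation starting at $H$.
    \end{lemma}
    \begin{proof}
        For a cell $\tau\in[H,3H/2)$, let $t_j=k_j\lfloor\tau/k_j\rfloor$. Then $\tau$ is covered by exactly one test of each type $(i,j)$, namely the one at $t_j$. Call $\tau$ \emph{typical} if
        \[t_j+2D_{j-1}\leq\tau<t_j+k_j-2D_{j-1}\qquad\text{for all }1\leq j\leq p.\]
        The fraction of cells that are not typical is at most $4p/\kappa\leq1/2$. We show that no head serves two tests that cover the same typical cell $\tau$. Let their types be $(i,j)$ and $(i',j')$.

        Suppose that $i\neq i'$. The key cells of the two tests are within $k_p$ of $\tau/2^i$ and $\tau/2^{i'}$, respectively, so they are at least $H/2^r-2k_p$ cells apart. Both would have to be visited while the leading head is in the cells $[\tau-2D_p,\tau]$. This is impossible for large $H$, since a head moves at most one position per step.

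        Suppose instead that $i=i'$ and $j'<j$. By~\eqref{eq:params}, $k_{j'}\leq D_{j'}\leq D_{j-1}$. Hence
        \[t_{j'}-D_{j'}>\tau-2D_{j-1}\geq t_j,\]
        so the shorter test would have to be served after the longer one. On the other hand,
        \[t_{j'}+k_{j'}\leq\tau+D_{j-1}<t_j+k_j-D_{j-1}\leq t_j+k_j-2^i\ell_j,\]
        so the key cells of the shorter test lie strictly to the left of those of the longer one. Heads never move left, so this is also impossible.

        There are only $g-1<e_0$ trailing heads, so each of the at least $H/4$ typical cells is covered by an unserved test. For some type $(i,j)$, the unserved tests therefore cover at least $H/(4e_0)$ cells, and there are at least $H/(4e_0k_j)=K_j/(2e_0)$ of them.
    \end{proof}

    \begin{lemma}\label{lem:lucky}
        Run an adaptive $g$-FSG $G$ with at most $N$ states on the random sequence of a schedule. Consider a test generation starting at $H$ and a track to which its plan gives the pair $(i,k_j)$. Call a test of type $(i,j)$ at $t$ \emph{lucky} if it is unserved and the error of $G$ on this track's claim $c_t$ is at most $2^{-\ell_j}$. For all sufficiently large $H$, the probability that at least $K_j/(4e_0)$ tests are lucky is at most $2^{-K_j}$.
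    \end{lemma}
    \begin{proof}
        We omit the subscript $j$ and consider only this track and type. The \emph{key} of the test at $t$ consists of the $\ell$ $x$-bits in its key cells. These are the $\ell$ most significant bits of $Y_t$, so we identify the key with $\lfloor2^\ell\theta_t\rfloor$. Condition on all fair bits other than the keys of the $K$ tests. The keys remain uniform over $2^{\ell K}$ assignments. They lie outside test generations, and test generations are more than $r$ generations apart. Among the first $3H/2$ cells, the key of the test at $t$ therefore affects only its own bits and the claim $c_t$. We give a short description of every assignment for which at least $K/(4e_0)$ tests are lucky.

        Fix such an assignment, and divide $[H,3H/2)$ into \emph{windows} of $D$ cells. To a window $V=[w,w+D)$, associate the two \emph{segments} $V$ and $[w/2^i,(w+D)/2^i)$. They contain the claims and the keys of the tests in $V$, and all segments are disjoint. Draw an edge from $V$ to $V'\neq V$ if a trailing head visits a segment of $V'$ while the leading head is in $V$. During that time, each trailing head visits at most $D+1$ consecutive cells, and hence at most $2^r+2$ segments. All outdegrees are thus at most $g(2^r+2)$. Every subgraph of the underlying undirected graph then has a vertex of degree less than $\chi$, so this graph has a proper coloring with $\chi$ colors. \emph{Select} the lucky tests in the windows of one color, chosen so that the number of selected tests is
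        \[K'\geq\frac{K}{4e_0\chi}\geq\frac{8K}{\kappa}.\]

        The description has the following parts.
        \begin{enumerate}
            \item The positions of the trailing heads at the start of the first window, in $O(\log H)$ bits.
            \item For each window, the state of $G$ at its start and the distance each trailing head moves during it. By~\eqref{eq:params}, this takes at most $2s$ bits per window, for a total of $2sKk/D=2K\ell/\kappa$.
            \item The set of selected tests, in $K$ bits.
            \item The keys of the other tests, in $\ell(K-K')$ bits.
            \item For each selected test, two bits that identify its key given the bet $\xi$ of $G$ on $c_t=1$. These suffice because $|\theta_t-\xi|\leq2^{-\ell}$ leaves at most three values for $\lfloor2^\ell\theta_t\rfloor$.
        \end{enumerate}

        This description determines the assignment. After parts 3 and 4 are read, the only unknown symbols in the first $3H/2$ cells are the keys and claims of selected tests. Take a window $V$ that contains a selected test, and simulate $G$ across $V$ from the configuration given by parts 1 and 2. Since the coloring is proper, no head reads a key or claim of a selected test in another window. For a selected test at $t\in V$, no head reads its key between the start of $V$ and the bet on $c_t$, because the test is unserved and $V$ starts after cell $t-D$. That bet is determined by the state before any head reads $c_t$. The simulation therefore reaches the bet on the first selected claim in $V$. Part 5 then gives that test's key, which in turn gives its claim, and the simulation continues to the next selected test. In this way we recover all selected keys.

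        Since $\ell\geq\kappa\geq16$, the description has length at most
        \[\ell K-(\ell-2)\frac{8K}{\kappa}+\frac{2K\ell}{\kappa}+K+O(\log H)\leq\ell K-4K+O(\log H).\]
        For large $H$ this is less than $\ell K-K$, so at most $2^{\ell K-K}$ assignments have such a description.
    \end{proof}

    Say that a gambler is \emph{exposed} in a test generation if some type $(i,j)$ is neglected there and the plan of that generation gives some track the pair $(i,k_j)$.

    \begin{lemma}\label{lem:errors}
        There is a constant $\gamma>0$, depending only on $g$, $h$, and $e$, such that the following holds almost surely for the random sequence of any schedule. Every adaptive $g$-FSG $G$ with at most $N$ states satisfies
        \[E_G(3WH/2)\geq\gamma\,\varphi_p(N)\,H\]
        for all but finitely many of the test generations $[H,2H)$ in which it is exposed.
    \end{lemma}
    \begin{proof}
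        By countability, we may fix $G$. The probabilities in Lemma~\ref{lem:lucky} have a finite sum over all test generations and tracks. By the Borel--Cantelli lemma, almost surely only finitely many of those events occur. In each later test generation where $G$ is exposed, some track has at least $K_j/(2e_0)-K_j/(4e_0)$ tests that are unserved but not lucky. Their squared errors sum to at least
        \[\frac{K_j}{4e_0}\,4^{-\ell_j}=\frac{H}{8e_0}\cdot\frac{4^{-\ell_j}}{k_j},\]
        and~\eqref{eq:rate} gives the result.
    \end{proof}

\section{Main Theorem}\label{sec:main}

    The preceding bounds combine to give the order of the worst-case redundancy for every fixed pair of head counts $g\geq h\geq2$.

    \begin{theorem}\label{thm:main}
        Let $g\geq h\geq2$ and $p=\lfloor(g-1)/(h-1)\rfloor$.
        \begin{enumerate}
            \item For every information-lossless $h$-FSC $C$, there is a constant $\gamma_1$ such that, for all sufficiently large $N$,
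            \[\Delta_C(g,N)\leq\gamma_1\varphi_p(N)\qquad\text{and}\qquad\Delta^{\strong}_C(g,N)\leq\gamma_1\varphi_p(N).\]
            \item There are an information-lossless $h$-FSC $C$ and a constant $\gamma_2>0$ with the following property. For all sufficiently large $N$, there are binary sequences $S$ and $S'$ such that every adaptive $g$-FSG $G$ with at most $N$ states satisfies
            \[\dim_G(S)\geq\rho_C(S)+\gamma_2\varphi_p(N)\qquad\text{and}\qquad\Dim_G(S')\geq R_C(S')+\gamma_2\varphi_p(N).\]
            In particular, $\Delta_C(g,N)$ and $\Delta_C^{\strong}(g,N)$ are both $\Theta(\varphi_p(N))$.
        \end{enumerate}
    \end{theorem}
    \begin{proof}
        For the first part, choose $s=\Theta(\log N)$ so that the gambler $G_{p,s}$ of Construction~\ref{const:gambler} has at most $N$ states. It has $p(h-1)\leq g-1$ trailing heads, and we leave any others at position 0. By Lemma~\ref{lem:upper}, on every sequence its loss on the first $n$ symbols exceeds the output length of $C$ by at most $O(\varphi_p(N))\,n+o(n)$. Both inequalities follow.

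        For the second part, let $e=e_0=(h-1)(p+1)$ and $C=C_{h,e}$, which is information-lossless by Lemma~\ref{lem:lossless}. Given $N\geq N_0$, take the plan that has one track with the pair $(i,k_j)$ for each type $(i,j)$. Use this plan in every test generation, spacing the test generations according to~\eqref{eq:gaps}. By Lemma~\ref{lem:neglect}, every adaptive $g$-FSG is exposed in all sufficiently late test generations. By Lemmas~\ref{lem:hellinger} and~\ref{lem:errors}, for either background mode there is a sequence on which $C$ outputs $F(n)+O(\log n)$ bits and every adaptive $g$-FSG $G$ with at most $N$ states has loss at least $F(n)+E_G(n)-O(1)$, with
        \begin{equation}\label{eq:excess}
            E_G(3WH/2)\geq\gamma\varphi_p(N)H
        \end{equation}
        for all sufficiently late test generations $[H,2H)$.

        Let $S'$ be such a sequence for the idle background. Then $F(n)=e\lfloor n/W\rfloor$, so $R_C(S')=e/(W\log|\Sigma|)$. Evaluating the loss at the lengths $3WH/2$ gives
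        \begin{equation}\label{eq:strong}
            \Dim_G(S')\geq R_C(S')+\frac{2\gamma\varphi_p(N)}{3W\log|\Sigma|}.
        \end{equation}

        Let $S$ be such a sequence for the free background. Apart from cell 0, a cell now has $e$ fair bits if it is in a test generation and $2e$ otherwise. For a large cell index $t$, let $H\leq t$ be the start of the latest test generation. By~\eqref{eq:gaps}, the earlier test generations contain $o(H)$ cells, so
        \[\frac{F(Wt)}{t}=e\left(2-\frac{\min\{t-H,H\}}{t}\right)-o(1).\]
        The main term has minimum $3e/2$, attained at $t=2H$, so $\rho_C(S)=3e/(2W\log|\Sigma|)$. If $t\notin[3H/2,3H]$, then the main term is at least $5e/3$. If $t\in[3H/2,3H]$, then~\eqref{eq:excess} gives $E_G(Wt)\geq\gamma\varphi_p(N)t/3$. Since the loss is nondecreasing within each cell, we conclude that
        \[\dim_G(S)\geq\rho_C(S)+\frac{\min\{e/6,\ \gamma\varphi_p(N)/3\}}{W\log|\Sigma|}.\]
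        For large $N$, the second part therefore holds with $\gamma_2=\gamma/(3W\log|\Sigma|)$.
    \end{proof}

    The types that an oblivious gambler neglects are known in advance. Against such gamblers one track is enough, and for strong dimension we can defeat all of them with the same sequence.

    \begin{theorem}\label{thm:single}
        For each $h\geq2$, there are an information-lossless $h$-FSC $C$ and a binary sequence $S$ such that
        \[R_C(S)=\DimFS{(h)}(S)=\DimFS{\mh}(S)\]
        and, for every fixed $g\geq h$, with $p=\lfloor(g-1)/(h-1)\rfloor$,
        \[\inf\big\{\Dim_G(S)\;\big|\;G\text{ is a $g$-FSG with at most $N$ states}\big\}=\DimFS{\mh}(S)+\Theta(\varphi_p(N))\]
        as $N\to\infty$.
    \end{theorem}
    \begin{proof}
        Let $C=C_{h,1}$. List all triples $(g,N,G)$ in which $g\geq h$, $N$ is at least the threshold $N_0$ for $g$, and $G$ is a $g$-FSG with at most $N$ states, so that each triple appears infinitely often. We build a schedule with idle background. For the $n$th triple, take the scales that Section~\ref{sec:lower} defines from $g$ and $N$. Choose $a_n>a_{n-1}+n+\log k_p$ so large that Lemma~\ref{lem:neglect} applies with $H=2^{a_n}$. The movements of $G$ do not depend on its input, so there is a type $(i,j)$ that is neglected in generation $a_n$ on every input. Let the plan of $a_n$ give the single track the pair $(i,k_j)$.

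        For each triple, $G$ is now exposed in infinitely many test generations. There are countably many pairs $(g,N)$, so some outcome $S$ of the random sequence satisfies Lemmas~\ref{lem:hellinger} and~\ref{lem:errors} for all of them. The calculation leading to~\eqref{eq:strong} needs only infinitely many test generations. Hence every triple satisfies
        \[\Dim_G(S)\geq R_C(S)+\Omega(\varphi_p(N)),\]
        with a constant independent of $N$ and $G$. The first part of Theorem~\ref{thm:main} gives the matching upper bound on the infimum. With $g=h$, it also gives $\DimFS{(h)}(S)\leq R_C(S)$. Finally, every oblivious gambler appears in the list, after unused heads are added if necessary, so $R_C(S)\leq\DimFS{\mh}(S)\leq\DimFS{(h)}(S)$.
    \end{proof}

    We close with two consequences. The first comes from solving $\varphi_p(N)=\Theta(\varepsilon)$ for $N$ in Theorem~\ref{thm:main}, and the second from taking $h=2$ in Theorem~\ref{thm:single}.

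    \begin{corollary}
        Let $g\geq h\geq2$ and $p=\lfloor(g-1)/(h-1)\rfloor$. For every information-lossless $h$-FSC $C$, the least $N$ with $\Delta_C(g,N)\leq\varepsilon$ satisfies
        \[\log N=O\!\left(\varepsilon^{-1/p}\big(\log(1/\varepsilon)\big)^{1-1/p}\right)\]
        as $\varepsilon\to0$, and this order is attained by some such $C$. When $h\leq g\leq2h-2$, this compressor requires $2^{\Theta(1/\varepsilon)}$ states. The same statements hold for $\Delta_C^{\strong}$.
    \end{corollary}

    \begin{corollary}
        There are a binary sequence $S$ and an information-lossless $2$-FSC $C$ such that
        \[R_C(S)=\DimFS{\mh}(S)<\Dim_G(S)\]
        for every oblivious finite-state gambler $G$ with any number of heads.
    \end{corollary}

\end{document}
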